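\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathrm{B}(0,1)}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Optimal Exponent of Max-Affine Regression\\ for the Noisy Distribution-Free Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression with a maximum of $K$ affine functions on the unit ball of $\R^d$, when the labels are noisy and the input distribution is arbitrary. Random embeddings reach error $\eps$ in time $d\cdot K^{\tilde O(1/\eps^2)}$. Jayaram, Lin, Mirrokni, and Woodruff [2026] showed that no linear representation of these functions has a substantially smaller exponent. In this paper, we show that time $d\cdot K^{O(1/\sqrt\eps)}$ suffices. The error is measured in $L_2$ for independent noise of unknown law, and in $L_1$ for general centered noise. The proof uses the Chebyshev separating polynomial from bandit multiclass classification, but needs no margin. We also show that the exponent is optimal up to logarithmic factors. For $K\ge 1/\eps$, statistical query algorithms have complexity $K^{\Omega(1/(\sqrt\eps\log(1/\eps)))}$. If Learning with Errors is exponentially hard, arbitrary algorithms need time $2^{\tilde\Omega(\log K/\sqrt\eps)}$. Our algorithm also learns the top eigenvalue of an affine family of $K\times K$ matrices in time $d\cdot K^{O(\log K/\sqrt\eps)}$.
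\end{abstract}

\section{Introduction}

In max-affine regression, the learner sees feature vectors $x_t$ with labels $y_t=f(x_t)+\xi_t$. The unknown function $f$ is a maximum of $K$ affine functions, and $\xi_t$ is noise of mean zero. The learner is judged by the distance $\eps$ between its predictions and $f$. This is the standard parametric model for convex regression~\cite{MB09}, and it includes the ReLU, real phase retrieval, and the maxout unit. When inputs and weights have bounded norm, $\mathrm{poly}(K/\eps)$ examples carry enough information. The question is how much computation is needed.

Provable algorithms usually restrict the inputs, for instance to be Gaussian~\cite{GPGR22}. For arbitrary inputs, Goel, Kanade, Klivans, and Thaler~\cite{GKKT17} gave an algorithm, in the harder agnostic model, that takes polynomial time when both $K$ and $\eps$ are constant. For large $K$, the best bound we know of is $d\cdot K^{\tilde O(1/\eps^2)}$. It follows from random projection~\cite{AV06}, or from linear regression on the embedding of Dhulipala~\emph{et al.}~\cite{DHJLM24,Jay26}. Jayaram~\emph{et al.}~\cite{JLMW26} recently proved that every embedding that makes these functions approximately linear needs nearly this many dimensions. This leaves open what the right exponent is for general algorithms.

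For classification with margin $\gamma$, much smaller exponents are known. Klivans and Servedio~\cite{KS08} separated an intersection of $K$ halfspaces from its complement by a sum of powers of Chebyshev polynomials, of degree $O(\log K/\sqrt\gamma)$. Beygelzimer~\emph{et al.}~\cite{BPSTWZ19} bounded the norm of this polynomial under the rational kernel and applied it to bandit multiclass classification. Fakcharoenphol and Prompak~\cite{FP19} considered groups of classes, each group ordered along one direction. Two thresholds isolate a class within its group, so their exponent depends on the number of directions and not on the number of classes.

In this paper, we view regression as the limit in which the ordered classes form a continuum. For each value $g$, the set $\{x:f(x)\le g\}$ is an intersection of $K$ halfspaces. We make the threshold $g$ an input of the kernel, so one polynomial $P(x,g)$ serves all values at once.

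The obstacle is the noise. With exact labels, one can create a margin by discarding the examples with $g<y_t<g+\eps$, and the results above then give time $d\cdot 2^{\tilde O(\log K/\sqrt\eps)}$. With noisy labels, we can neither recognize these examples nor tell on which side the others lie. Moreover, $P$ takes exponentially large values, so it does not approximate $f$ or any indicator function.

Our key observation is that $P$ is large only where it has the correct sign. Inside the margin, it is bounded from below by a constant. This gives the pointwise inequality
\begin{equation}
|f(x)-g|\ \le\ P(x,g)\,(f(x)-g)+O(\eps).
\label{eq:idea}
\end{equation}
The right side is linear in the residual $f(x)-g$, so centered noise does not change its expectation. Its average can be driven to $O(\eps)$, without knowing $P$, by the defensive forecasting method of Vovk, Takemura, and Shafer~\cite{VTS05,Vov06}.

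Section~\ref{sect:def} sets up the problem and reviews the tools. Section~\ref{sect:main} proves the upper bound, with the polynomial constructed in Section~\ref{sect:poly}. Section~\ref{sect:lower} proves the lower bounds, and Section~\ref{sect:examples} gives two further applications.

\section{Definitions and problem settings}
\label{sect:def}

This section defines the function classes and noise models, and recalls the kernel and the algorithm that we use. We write $[K]=\{1,\ldots,K\}$ and assume $K\ge2$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in their argument.

\subsection{Max-affine and spectrahedral functions}

Let $\ball$ be the closed unit ball of $\R^d$. The class $\mathcal F_K$ of \emph{max-affine functions} consists of all
\[
f(x)=\max_{j\in[K]}\big(\ip{w_j}{x}+b_j\big),\qquad\text{where }\|w_j\|+|b_j|\le1\text{ for every }j.
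\]
Our upper bound holds for the larger class of \emph{spectrahedral functions}, studied by O'Reilly and Chandrasekaran~\cite{OC23}. For real symmetric $K\times K$ matrices $A_0,\ldots,A_d$, let $A(x)=A_0+\sum_{i=1}^d x^{(i)}A_i$. The class $\mathcal S_{K,\nu}$ consists of all $f(x)=\lambda_{\max}(A(x))$ such that
\begin{enumerate}
\item $\|A(x)\|\le1$ for all $x\in\ball$, and
\item $\|\sum_{i=1}^dA_i^2\|\le\nu$.
\end{enumerate}
Diagonal matrices give $\mathcal F_K\subseteq\mathcal S_{K,1}$. Also, condition 1 implies condition 2 with $\nu=K$. Indeed, $\sum_i x^{(i)}A_i=(A(x)-A(-x))/2$ has norm at most $1$ on the ball, so $\sum_i(u^\top A_iv)^2\le1$ for all unit vectors $u,v$. Summing over $u$ in an orthonormal basis gives $v^\top(\sum_iA_i^2)v\le K$.

In the \emph{online setting}, $f$ is fixed in advance. In round $t$, an adaptive adversary presents $x_t\in\ball$. The learner predicts $g_t\in[-1,1]$ and then sees $y_t=f(x_t)+\xi_t$. We write $r_t=f(x_t)-g_t\in[-2,2]$, and let $\mathcal H_t$ be the history just before $y_t$ is revealed.

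In the \emph{batch setting}, the examples are i.i.d. The noise is \emph{centered} if $\E[\xi\mid x]=0$ and $\E\xi^2\le1$. This includes labels $y\in\{-1,1\}$ with mean $f(x)$, the probabilistic concepts of Kearns and Schapire~\cite{KS94}. The noise is \emph{independent} if, in addition, $\xi$ is independent of $x$ and $\E\xi^6\le1$. In both cases its law is unknown.

An \emph{$\eps$-learner in $L_p$} must, for every target in the class and every input distribution on $\ball$, output with probability at least $3/4$ a function $h$ such that
\[
\|h-f\|_p=\big(\E_x|h(x)-f(x)|^p\big)^{1/p}\le\eps .
\]
The function $h$ need not be max-affine, and the running time includes one evaluation of $h$. Our upper bounds count the expected number of arithmetic operations.

\subsection{Kernel methods}

We use the \emph{rational kernel} of Shalev-Shwartz, Shamir, and Sridharan~\cite{SSS11}. For vectors $z,z'$ of norm at most $1$, let
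\[
\kappa(z,z')=\frac1{1-\frac12\ip{z}{z'}}=\ip{\phi(z)}{\phi(z')},\qquad\text{where }\phi(z)=\big(2^{-n/2}z^{\otimes n}\big)_{n\ge0}\in\ell_2 .
\]
Then $0<\kappa\le2$ and $\|\phi(z)\|\le\sqrt2$. We apply the kernel to an input $x$ together with a candidate value $g\in[-1,1]$, through the vector
\[
z(x,g)=(x,g,1)/\sqrt3\in\R^{d+2},
\]
which has norm at most $1$.

The usual kernel approach to regression approximates $f$ by a linear function of some features of $x$. The following result shows the limits of that approach. We quote it only for comparison.

\begin{theorem}[from~\cite{JLMW26}]
\label{thm:linear}
For every $\delta\in(0,1)$ there are $A_\delta,c_\delta>0$ such that the following holds for all sufficiently small $\eps$ and all $K\ge(1/\eps)^{A_\delta}$. For some $d$, any maps $\Phi:\ball\to\R^D$ and $W:\mathcal F_K\to\R^D$ with $|\ip{W(f)}{\Phi(x)}-f(x)|\le\eps$ for all $f$ and $x$ must have $D\ge K^{c_\delta/\eps^{2-2\delta}}$.
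\end{theorem}

\subsection{Defensive forecasting}

Algorithm~\ref{alg:df} is the kernel forecaster of~\cite{VTS05,Vov06}, except that each residual is passed through a map $\psi$. It predicts a root of a function in the kernel space. Its prediction is therefore not linear in the features, and Theorem~\ref{thm:linear} does not restrict it.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwData{Number of rounds $T$, odd integer $p\ge1$, map $\psi:\R\to\R$}
\For{$t=1,2,\ldots,T$}{
Receive $x_t$, and define $S_t(g)=\sum_{i<t}e_i\,\kappa\big(z(x_i,g_i),z(x_t,g)\big)$\;
\uIf{$S_t(1)\ge0$}{$g_t=1$\;}
\uElseIf{$S_t(-1)\le0$}{$g_t=-1$\;}
\Else{Find $g_t\in[-1,1]$ with $|S_t(g_t)|\le2^{-p}$ by bisection\;}
Predict $g_t$, receive $y_t$, and store $e_t=\psi(y_t-g_t)$\;
}
\caption{\textsc{Kernelized Defensive Forecaster}}
\label{alg:df}
\end{algorithm}

In the last case, $S_t$ changes sign on $[-1,1]$. The derivative in $g$ of its $i$-th kernel term is $\kappa^2g_i/6$, so $S_t$ is Lipschitz with constant at most $\sum_{i<t}|e_i|$. Hence the bisection ends after $O(p+\log(2+\sum_{i<t}|e_i|))$ steps.

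We call $\psi$ \emph{$(p,R)$-admissible} if, for all $t\in[T]$,
\begin{equation}
\big|\E[e_t\mid\mathcal H_t]-r_t^p\big|\le\frac1T\qquad\text{and}\qquad\E[e_t^2]\le R^2 .
\label{eq:adm}
\end{equation}
For example, if $\E[\xi_t\mid\mathcal H_t]=0$ and $\E\xi_t^2\le1$, then the identity map is $(1,3)$-admissible.

\subsection{Our contribution}

We show that $\mathcal F_K$ can be learned from noisy labels in time $d\cdot K^{O(1/\sqrt\eps)}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:batch}). This should be compared with the earlier $d\cdot K^{\tilde O(1/\eps^2)}$. Theorems~\ref{thm:sq} and~\ref{thm:lwe} show that the new exponent is optimal up to logarithmic factors, jointly in $K$ and $\eps$.

Several ingredients are borrowed. The polynomial is essentially that of~\cite{KS08,BPSTWZ19,FP19}. One-sided polynomial approximations were used for reliable learning by Kanade and Thaler~\cite{KT14}. The principle that calibration implies accuracy under a weak learning condition appears in Kalai~\cite{Kal04} and Globus-Harris~\emph{et al.}~\cite{GHKRS23}. What we add is inequality~\eqref{eq:idea}, its forms for higher powers and for matrices, and its use in regression.

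Our lower bounds start from the quadratic lifting that Klivans and Sherstov~\cite{KSh09} and Tiegel~\cite{Tie24} used for intersections of halfspaces. We combine it with error-correcting codes to gain the factor $\log K$ in the exponent. Patel and Vempala~\cite{PV26} give nearly tight bounds of a different kind, in terms of the dimension, for classifying polyhedra with a margin.

We do not determine the logarithmic factors, or the complexity when $K$ is much smaller than $1/\eps$. For noise that depends on $x$, our bounds match in $L_1$ but not in $L_2$.

\section{Main result}
\label{sect:main}

The main technical result is an error bound for the online setting.

\begin{theorem}[Error bound]
\label{thm:main}
Let $f\in\mathcal S_{K,\nu}$, let $p$ be odd, and let $\psi$ be $(p,R)$-admissible. For $\eta\in(0,1]$, let
\begin{equation}
s=\left\lceil\frac{\log_4(12K)}{\sqrt\eta}\right\rceil\qquad\text{and}\qquad\Gamma=\big(36(\nu+5)\big)^s .
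\label{eq:Gamma}
\end{equation}
Then the predictions of Algorithm~\ref{alg:df} satisfy
\[
\frac1T\sum_{t=1}^T\E|f(x_t)-g_t|^p\ \le\ 3\eta^p+(R+2)\,\Gamma\sqrt{\frac2T}.
\]
\end{theorem}

In the batch setting, this gives the following.

\begin{corollary}[Running time]
\label{cor:batch}
Let $\eps\in(0,1)$. The class $\mathcal S_{K,\nu}$ has
\begin{enumerate}
\item an $\eps$-learner in $L_1$ under centered noise, and
\item an $\eps$-learner in $L_2$ under independent noise,
\end{enumerate}
both running in time $d\cdot K^{O(\log(\nu+2)/\sqrt\eps)}$. In particular, the time is $d\cdot K^{O(1/\sqrt\eps)}$ for $\mathcal F_K$, and $d\cdot K^{O(\log K/\sqrt\eps)}$ for all of $\mathcal S_{K,K}$.
\end{corollary}

Algorithm~\ref{alg:df} does not use $K$, $\nu$, or $\eta$. For $f\in\mathcal F_K$ and the identity map $\psi$, we may therefore choose $\eta$ afterwards, and obtain average absolute error $O(\log^2K/\log^2T)$ against any adversary.

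\subsection{Residuals in the feature space}

We begin with the standard property of defensive forecasting: the residuals nearly cancel in the feature space. We include the proof because~\eqref{eq:adm} allows a small bias. Let $z_t=z(x_t,g_t)$ and $\Theta_t=\sum_{i\le t}e_i\phi(z_i)$.

\begin{lemma}
\label{lem:cancel}
If $\psi$ is $(p,R)$-admissible, then $\E\|\Theta_T\|\le(R+1)\sqrt{2T}$.
\end{lemma}

\begin{proof}
We first check that $S_t(g_t)\,r_t^p\le1$. In the first case of the algorithm, $S_t(g_t)\ge0$ and $r_t\le0$. In the second case, $S_t(g_t)\le0$ and $r_t\ge0$. Since $p$ is odd, the product is at most $0$ in both. In the third case, $|S_t(g_t)|\le2^{-p}$ and $|r_t|\le2$.

Next, $\E|S_t(g_t)|\le2\sum_{i<t}\E|e_i|\le2TR$. The value $S_t(g_t)$ is determined by $\mathcal H_t$, so~\eqref{eq:adm} gives
\[
\E[e_tS_t(g_t)]\le\E[r_t^pS_t(g_t)]+\tfrac1T\E|S_t(g_t)|\le1+2R .
\]
Since $S_t(g_t)=\ip{\Theta_{t-1}}{\phi(z_t)}$, we have
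\[
\E\|\Theta_t\|^2-\E\|\Theta_{t-1}\|^2=2\E[e_tS_t(g_t)]+\E[e_t^2\kappa(z_t,z_t)]\le2+4R+2R^2=2(R+1)^2 .
\]
Summing over $t$ and applying Jensen's inequality proves the lemma.
\end{proof}

\subsection{From separation to regression}

We now prove Theorem~\ref{thm:main} and Corollary~\ref{cor:batch}. By Lemma~\ref{lem:cancel}, no function of small norm correlates with the residuals. It remains to find one such function that does correlate with them whenever the predictions are inaccurate. The next theorem provides it. Its proof is deferred to Section~\ref{sect:poly}.

\begin{theorem}[One-sided separating polynomial]
\label{thm:poly}
Let $f\in\mathcal S_{K,\nu}$ and $\eta\in(0,1]$, and define $\Gamma$ by~\eqref{eq:Gamma}. There is $c\in\ell_2$ with $\|c\|\le\Gamma$ such that $P(x,g)=\ip{c}{\phi(z(x,g))}$ has the following properties for all $x\in\ball$ and $g\in[-1,1]$:
\begin{enumerate}
\item $P(x,g)\le-1$ if $f(x)\le g$;
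\item $P(x,g)\ge1$ if $f(x)\ge g+\eta$;
\item $P(x,g)\ge-2$ always.
\end{enumerate}
\end{theorem}

Properties 1 and 2 are separation with a margin. Property 3 controls the examples that fall inside the margin.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c$ and $P$ from Theorem~\ref{thm:poly}. With $r=f(x)-g$, we claim that
\begin{equation}
|r|^p\le P(x,g)\,r^p+3\eta^p .
\label{eq:pointwise}
\end{equation}
If $r\le0$ or $r\ge\eta$, then properties 1 and 2 give $P(x,g)r^p\ge|r|^p$. If $0<r<\eta$, then property 3 gives $P(x,g)r^p\ge-2r^p\ge r^p-3\eta^p$. This proves the claim.

The value $P(x_t,g_t)$ is determined by $\mathcal H_t$, and its absolute value is at most $\sqrt2\,\Gamma$. Hence
\begin{align*}
\sum_{t=1}^T\E[P(x_t,g_t)\,r_t^p]
&\le\sum_{t=1}^T\E[P(x_t,g_t)\,e_t]+\sqrt2\,\Gamma&&\text{(by~\eqref{eq:adm})}\\
&=\E\ip{c}{\Theta_T}+\sqrt2\,\Gamma\\
&\le(R+2)\,\Gamma\sqrt{2T}&&\text{(by Lemma~\ref{lem:cancel}).}
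\end{align*}
Now sum~\eqref{eq:pointwise} over the rounds and divide by $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Run Algorithm~\ref{alg:df} on $T$ i.i.d.\ examples. Let $h_t(x)$ be the prediction it would make in round $t$ on input $x$, and let $h=\frac1T\sum_th_t$. Since $x_t$ is independent of $h_t$, convexity gives
\begin{equation}
\E\|h-f\|_p^p\le\frac1T\sum_{t=1}^T\E\|h_t-f\|_p^p=\frac1T\sum_{t=1}^T\E|r_t|^p\le3\eta^p+(R+2)\,\Gamma\sqrt{2/T}.
\label{eq:batch}
\end{equation}
For constant $p$ and $R$, computing and evaluating $h$ takes expected time $d\cdot\mathrm{poly}(T)$.

\emph{Centered noise.} Use $p=1$ and the identity map, so $R=3$. For $\eta=\eps/24$ and a suitable $T=O(\Gamma^2/\eps^2)$, the right side of~\eqref{eq:batch} is at most $\eps/4$. Markov's inequality proves part 1.

\emph{Independent noise.} Use $p=3$. We remove the bias of the cubed residual as in measurement error models~\cite{Ste89}. Let $m_2=\E\xi^2\in[0,1]$ and $m_3=\E\xi^3\in[-1,1]$. For a guess $(a_2,a_3)\in[0,1]\times[-1,1]$, let $\psi(u)=u^3-3a_2u-a_3$. Since $y_t-g_t=r_t+\xi_t$,
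\[
\E[e_t\mid\mathcal H_t]=r_t^3+3(m_2-a_2)r_t+(m_3-a_3).
\]
Also $(\E|r_t+\xi_t|^6)^{1/6}\le3$, so $(\E e_t^2)^{1/2}\le27+9+1=37$ for every guess. Thus $\psi$ is $(3,37)$-admissible when both guesses are within $1/(7T)$ of the true moments.

Take $\eta=\eps/8$ and $T=O(\Gamma^2/\eps^6)$, so that the right side of~\eqref{eq:batch} is at most $\eps^3/64$. Run the algorithm for each of the $G=O(T^2)$ guesses in a grid of spacing $1/(7T)$. With probability at least $7/8$, the run with the guess nearest to $(m_2,m_3)$ has $\|h-f\|_2\le\|h-f\|_3\le\eps/2$.

We select among the $G$ outputs by minimizing the average of $h(x)^2-2yh(x)$ over $\lceil1920G/\eps^4\rceil$ fresh examples. This statistic has mean $\|h-f\|_2^2-\|f\|_2^2$. Since $|h|\le1$ and $\E y^2\le2$, its second moment is at most $(1+2\sqrt2)^2<15$. By Chebyshev's inequality and a union bound, all $G$ averages are within $\eps^2/4$ of their means with probability at least $7/8$. When both events hold, the selected function has $\|h-f\|_2^2\le\eps^2/4+\eps^2/2\le\eps^2$.

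In both parts, the time is $d\cdot\mathrm{poly}(\Gamma/\eps)=d\cdot K^{O(\log(\nu+2)/\sqrt\eps)}$.
\end{proof}

\subsection{Separating polynomials}
\label{sect:poly}

This section proves Theorem~\ref{thm:poly}. The Chebyshev polynomials are given by $T_0(u)=1$, $T_1(u)=u$, and $T_{n+1}(u)=2uT_n(u)-T_{n-1}(u)$. We need three standard facts.

\begin{lemma}[Properties of Chebyshev polynomials]
\label{lem:cheb}
For every integer $s\ge0$:
\begin{enumerate}
\item $|T_s(u)|\le1$ for $u\in[-1,1]$;
\item $T_s(1+u)\ge\frac12\,2^{s\sqrt\eta}$ for $\eta\in(0,1]$ and $u\ge\eta$;
\item the absolute values of the coefficients of $T_s$ sum to at most $(1+\sqrt2)^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from $T_s(\cos\theta)=\cos s\theta$. For part 2, we have $T_s(1+u)=(\rho^s+\rho^{-s})/2$, where $\rho=1+u+\sqrt{2u+u^2}\ge1+\sqrt\eta\ge2^{\sqrt\eta}$. Part 3 follows from the recurrence by induction, because $(1+\sqrt2)^2=2(1+\sqrt2)+1$.
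\end{proof}

The next lemma bounds the norm of the trace of a power, with no dependence on $d$.

\begin{lemma}[Norm of a trace]
\label{lem:trace}
Let $M(z)=\sum_iz^{(i)}M_i$, where the $M_i$ are symmetric $K\times K$ matrices with $\|\sum_iM_i^2\|\le\mu$. For every $n\ge0$ there is a tensor $\tau_n$ such that $\frac1K\tr\big(M(z)^n\big)=\ip{\tau_n}{z^{\otimes n}}$ and $\|\tau_n\|^2\le\mu^n$.
\end{lemma}

\begin{proof}
Let $\tau_n(i_1,\ldots,i_n)=\frac1K\tr(M_{i_1}\cdots M_{i_n})$. The identity follows by expanding the power. By the Cauchy--Schwarz inequality, $\tau_n(i_1,\ldots,i_n)^2\le\frac1K\|M_{i_1}\cdots M_{i_n}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. For any matrix $Y$,
\[
\sum_i\|M_iY\|_F^2=\tr\Big(Y^\top\Big(\sum_iM_i^2\Big)Y\Big)\le\mu\|Y\|_F^2 .
\]
Summing over $i_1,\ldots,i_n$ in this order gives $\|\tau_n\|^2\le\frac1K\mu^n\|I\|_F^2=\mu^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
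Let $M=I+A(x)-gI$, take $s$ from~\eqref{eq:Gamma}, and define
\[
P(x,g)=\frac1K\tr\big(T_s(M)^2\big)-2=\frac1K\sum_{j=1}^KT_s\big(1+\lambda_j(x)-g\big)^2-2 .
\]
Here $\lambda_1(x),\ldots,\lambda_K(x)\in[-1,1]$ are the eigenvalues of $A(x)$. For a max-affine function, they are the values $\ip{w_j}{x}+b_j$.

Property 3 holds because squares are nonnegative.

Suppose that $f(x)\le g$. Then $1+\lambda_j(x)-g\in[-1,1]$ for every $j$. By part 1 of Lemma~\ref{lem:cheb}, each square is at most $1$, so $P(x,g)\le-1$.

Suppose that $f(x)\ge g+\eta$. By part 2 of Lemma~\ref{lem:cheb}, the square belonging to the largest eigenvalue is at least $4^{s\sqrt\eta}/4\ge3K$. Hence $P(x,g)\ge1$.

It remains to bound the norm. With $z=z(x,g)$, we have $M=\sum_{i=1}^{d+2}z^{(i)}M_i$, where
\[
M_i=\sqrt3A_i\quad(i\le d),\qquad M_{d+1}=-\sqrt3I,\qquad M_{d+2}=\sqrt3(I+A_0).
\]
Since $\|A_0\|=\|A(0)\|\le1$, Lemma~\ref{lem:trace} applies with $\mu=3(\nu+5)$. Write $T_s(u)^2=\sum_{n=0}^{2s}\alpha_nu^n$. By part 3 of Lemma~\ref{lem:cheb}, $\sum_n|\alpha_n|\le(1+\sqrt2)^{2s}$. Let $c$ have $n$-th component $2^{n/2}\alpha_n\tau_n$ for $n\le2s$ and zero for $n>2s$, with $2$ subtracted from the component $n=0$. Then $P(x,g)=\ip{c}{\phi(z)}$, and
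\[
\|c\|\le2+\sum_{n=0}^{2s}|\alpha_n|(2\mu)^{n/2}\le2+\big(6(1+\sqrt2)^2(\nu+5)\big)^s\le2+\big(35(\nu+5)\big)^s\le\Gamma .\qedhere
\]
\end{proof}

\section{Lower bounds}
\label{sect:lower}

Both lower bounds hold for $\mathcal F_K$, with exact labels and with error measured in $L_1$. They therefore apply to both settings of Corollary~\ref{cor:batch}.

A \emph{statistical query} learner~\cite{Kea98} does not see examples. It submits functions $\varphi(x,y)\in[-1,1]$ and receives the value $\E\varphi(x,y)$, perturbed adversarially within a given tolerance.

\begin{theorem}[Statistical query bound]
\label{thm:sq}
For all sufficiently small $\eps$ and all $K\ge1/\eps$, there are $d=O(\eps^{-1}\log K)$ and
\[
Q=K^{\Omega\left(1/(\sqrt\eps\log(1/\eps))\right)}
\]
such that no algorithm making at most $Q$ queries of tolerance $1/Q$ is an $\eps$-learner in $L_1$ for $\mathcal F_K$.
\end{theorem}

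For general algorithms, we use the exponential form of Regev's Learning with Errors assumption~\cite{Reg09}. The standard candidate has $q$ of order $n^2$ and rounded Gaussian errors of width about $q/\sqrt n$.

\begin{assumption}
\label{as:lwe}
There are a constant $c_0>0$, efficiently computable primes $q=q(n)$ with $8n\le q\le n^{O(1)}$, and distributions $\chi_n$ on the integers with $\Pr_{e\sim\chi_n}[|e|\ge q/8]\le2^{-c_0n}$, such that the following holds. For a uniform secret $\omega\in\F_q^n$ and all large $n$, no algorithm running in time $2^{c_0n}$ has advantage $1/10$ in distinguishing independent samples $(a,\ip{a}{\omega}+e)$, with $a\in\F_q^n$ uniform and $e\sim\chi_n$, from uniform samples in $\F_q^{n+1}$.
\end{assumption}

\begin{theorem}[Cryptographic bound]
\label{thm:lwe}
Suppose that Assumption~\ref{as:lwe} holds. Let $m=m(n)\in[n]$ be efficiently computable, and set
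\[
\ell=\lceil(n+1)/m\rceil,\qquad L=\lceil\log_2q\rceil,\qquad K=(2mL)^{4\ell L},\qquad\eps=\frac1{5120\,m^2L^3}.
\]
For some $d=\mathrm{poly}(n)$, every $\eps$-learner in $L_1$ for $\mathcal F_K$ needs time $2^{\Omega(n)}$, which is $2^{\tilde\Omega(\log K/\sqrt\eps)}$.
\end{theorem}

The free parameter $m$ trades the number of pieces against the accuracy. For every choice of it, $n\le\log_2K/\sqrt\eps=O(n\log^{7/2}n)$, which gives the last form of the bound.

\subsection{Max-affine functions from codes}

Both proofs use the same construction. An input is a tuple $u=(u_1,\ldots,u_J)$ of blocks $u_i\in[0,1]^N$. A secret is a tuple $\sigma=(\sigma_1,\ldots,\sigma_J)$ of blocks $\sigma_i\in\{0,1\}^N$. Let
\[
v(u)=\big(\ip{\sigma_1}{u_1},\ldots,\ip{\sigma_J}{u_J}\big)\in[0,N]^J .
\]
Each affine piece will test one guess of $v(u)$.

\begin{lemma}
\label{lem:code}
There is a polynomial-time map $X$ from inputs to the unit ball of $\R^{4N^2J}$, not depending on $\sigma$, with the following property. Let $\theta\in(0,1]$, and let $\mathcal U_0,\mathcal U_1$ be sets of inputs such that $|v(\mathcal U_0)|<K$ and
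\[
\|v(u)-v(u')\|^2\ge\theta J\qquad\text{for all }u\in\mathcal U_0,\ u'\in\mathcal U_1 .
\]
Let $\Delta=\theta/(8N^2)$. Then some $f\in\mathcal F_K$ has $f(X(u))=-\beta\Delta$ for all $\beta\in\{0,1\}$ and $u\in\mathcal U_\beta$.
\end{lemma}

\begin{proof}
Let $\mathbf1\in\R^N$ be the all-ones vector. For a guess $\hat v\in v(\mathcal U_0)$, define
\[
X(u)=\frac1{2N\lceil\sqrt J\,\rceil}\Big((u_i,\mathbf1)^{\otimes2}\Big)_{i\in[J]},\qquad
w_{\hat v}=-\frac{\lceil\sqrt J\,\rceil}{4NJ}\Big(\big(\sigma_i,-\tfrac{\hat v_i}N\mathbf1\big)^{\otimes2}\Big)_{i\in[J]} .
\]
Each tensor square has norm at most $2N$, and $\sqrt J\le\lceil\sqrt J\,\rceil\le2\sqrt J$. So both vectors have norm at most $1$. Moreover,
\[
\ip{w_{\hat v}}{X(u)}=-\frac{\|v(u)-\hat v\|^2}{8N^2J}.
\]
Let $f$ be the maximum of these linear functions and the constant $-\Delta$. For $u\in\mathcal U_0$, the piece $\hat v=v(u)$ equals $0$, and no piece is positive. For $u\in\mathcal U_1$, every linear piece is at most $-\Delta$.
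\end{proof}

\subsection{Statistical queries}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $N=\lfloor(400\eps)^{-1/2}\rfloor$, and assume that $\eps$ is small enough that $N\ge160$. Let $J$ be the largest even integer with $(N+1)^J\le K$. Since $(N+1)^2\le1/\eps\le K$, we have $J\ge2$, and hence $J\ge\log K/(2\log(N+1))$. Set $Q=2^{NJ/80}\ge16$. Then $Q$ and $d=4N^2J$ are as stated.

\emph{The code.} A Hamming ball of radius $J/10$ in $\F_2^J$ has at most $2^{0.47J}$ points. For a random $(J/2)\times J$ generator matrix, the expected number of nonzero messages mapped to a word of weight at most $J/10$ is thus at most $2^{J/2}2^{0.47J}2^{-J}<1$. So there is a linear code $\mathcal C$ of dimension $J/2$ whose dual $\mathcal C^\perp$ has minimum weight above $J/10$. Since $2^{J/2}2^{0.47J}<2^J$, there is also a word $\zeta$ at distance more than $J/10$ from $\mathcal C$.

\emph{The instances.} Draw the blocks $\sigma_i$ independently and uniformly from $\{0,1\}^N\setminus\{0\}$. Let $\mathcal U_\beta$ be the set of $u\in\{0,1\}^{NJ}$ with $v(u)\bmod2\in\mathcal C+\beta\zeta$. The set $v(\mathcal U_0)$ is a proper subset of $\{0,\ldots,N\}^J$. For $u\in\mathcal U_0$ and $u'\in\mathcal U_1$, the integer vectors $v(u)$ and $v(u')$ differ in more than $J/10$ places. Lemma~\ref{lem:code} therefore applies with $\theta=1/10$ and $\Delta=1/(80N^2)\ge5\eps$.

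Let $U$ be the uniform distribution on pairs $(u,\beta)\in\{0,1\}^{NJ+1}$, and let $\mathcal D_\sigma$ be $U$ conditioned on $u\in\mathcal U_\beta$. Under $\mathcal D_\sigma$, the example $(x,y)=(X(u),-\beta\Delta)$ is labeled exactly by a function in $\mathcal F_K$.

\emph{One query.} We use a Fourier argument in the style of Blum~\emph{et al.}~\cite{BFJKMR94}. Every $\sigma_i$ is nonzero, so $v(u)\bmod2$ is uniform under $U$. The density of $\mathcal D_\sigma$ with respect to $U$ is therefore $\sum_{a\in\mathcal C^\perp}(-1)^{\ip{a}{v(u)+\beta\zeta}}$. Viewing a fixed query $\varphi$ as a function of $(u,\beta)$, we get
\[
\E_{\mathcal D_\sigma}\varphi-\E_U\varphi=\sum_{a\in\mathcal C^\perp\setminus\{0\}}\hat\varphi\big(a_1\sigma_1,\ldots,a_J\sigma_J,\ip{a}{\zeta}\big).
\]
For fixed $a$ of weight $|a|$, the Fourier index on the right is uniform on a set of $(2^N-1)^{|a|}\ge2^{(N-1)J/10}$ indices. These sets are disjoint for different $a$. The Cauchy--Schwarz inequality and Parseval's identity give
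\[
\E_\sigma\big(\E_{\mathcal D_\sigma}\varphi-\E_U\varphi\big)^2\le2^{J/2}\,2^{-(N-1)J/10}\le2^{-NJ/20}=Q^{-4}.
\]
Hence the two expectations differ by more than $1/Q$ with probability at most $Q^{-2}$.

\emph{All queries.} Consider the oracle that answers $\E_U\varphi$ whenever this answer is valid, and answers truthfully otherwise. Fix the learner's coins, and run it with the answers $\E_U\varphi$. This determines at most $Q$ queries and an output $h$, none of which depends on $\sigma$. We may clip $h$ to $[-\Delta,0]$, since this cannot increase its error. Add the query $|h(x)-y|/\Delta$, whose mean under $U$ is exactly $1/2$.

With probability at least $1-(Q+1)Q^{-2}\ge7/8$ over $\sigma$, each of these queries has means under $\mathcal D_\sigma$ and $U$ within $1/Q$ of each other. In that event the learner does output $h$, and its error is at least $\Delta(1/2-1/Q)>\eps$. Averaging over the coins, we find a $\sigma$ on which the learner fails with probability at least $7/8$.
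\end{proof}

\subsection{General algorithms}

We first express any Boolean function of an inner product modulo $q$ as a max-affine function. The encoding is that of the inner product protocol of Aaronson and Wigderson~\cite{AW09}, combined with bit decomposition as in~\cite{BV11}.

\begin{lemma}
\label{lem:ip}
Let $m,\ell\ge1$, and let $q\ge4\ell$ be prime. Set $L=\lceil\log_2q\rceil$, $K=(2mL)^{4\ell L}$, and $\Delta=1/(256m^2L^3)$. There is a map $X'$ from $\F_q^{m\ell}$ to a unit ball, computable in time $\mathrm{poly}(m,\ell,L)$, with the following property. For every $\omega\in\F_q^{m\ell}$ and $Z\subseteq\F_q$, some $f\in\mathcal F_K$ satisfies $f(X'(a))=0$ if $\ip{a}{\omega}\in Z$, and $f(X'(a))=-\Delta$ otherwise.
\end{lemma}

\begin{proof}
Index the coordinates by $(i,t)\in[m]\times[\ell]$. Let $F_i$ and $W_i$ be the polynomials over $\F_q$ of degree less than $\ell$ with $F_i(t)=a_{i,t}$ and $W_i(t)=\omega_{i,t}$ for $t\in[\ell]$. The polynomial $C_a=\sum_iF_iW_i$ has degree less than $2\ell$, and $\ip{a}{\omega}=\sum_{t\in[\ell]}C_a(t)$.

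Identify $\F_q$ with $\{0,\ldots,q-1\}$. We use $J=4\ell L$ blocks, indexed by $t\in[4\ell]$ and $0\le k<L$. Each block has $N=mL$ entries, indexed by $i\in[m]$ and $0\le j<L$. In block $(t,k)$, entry $(i,j)$ of the input $u=u(a)$ is the fractional part of $2^{k+j}F_i(t)/q$. The same entry of the secret $\sigma$ is the binary digit of $W_i(t)$ with weight $2^j$. Then
\[
v_{t,k}(u)\equiv2^kC_a(t)/q\pmod1\qquad\text{and}\qquad0\le v_{t,k}(u)<N .
\]
So $v(u)$ is determined by $C_a$ and by $J$ integer parts. It takes at most $q^{2\ell}N^J\le2^{J/2}N^J<K$ values.

Suppose that $\ip{a}{\omega}\in Z$ and $\ip{a'}{\omega}\notin Z$. Then $C_a\ne C_{a'}$, so these polynomials differ at no fewer than $2\ell$ points $t\in[4\ell]$. Fix such a point, and let $\delta_k$ be the distance from $2^k(C_a(t)-C_{a'}(t))/q$ to the nearest integer. We have $\delta_0\ge1/q$, and $\delta_{k+1}=2\delta_k$ whenever $\delta_k<1/4$. Since $2^{L-1}/q\ge1/2$, some $k<L$ has $\delta_k\ge1/4$. Therefore
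\[
\|v(u(a))-v(u(a'))\|^2\ge\frac{2\ell}{16}=\frac J{32L}.
\]
Apply Lemma~\ref{lem:code} with $\theta=1/(32L)$, and let $X'(a)=X(u(a))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
We have $4\ell\le8n\le q$, so Lemma~\ref{lem:ip} applies, and $\eps=\Delta/20$. Suppose that a learner runs in time $2^{c_0n/2}$ for infinitely many $n$. We build a distinguisher from it.

Given a sample $(a,b)\in\F_q^{n+1}$, draw a uniform bit $\beta$. Pad $(a,\,b+\beta\lfloor q/2\rfloor)$ with zeros to a vector $\bar a\in\F_q^{m\ell}$, and form the example $(x,y)=(X'(\bar a),-\beta\Delta)$. Run the learner on such examples to obtain $h$, and reject if it exceeds its time bound. Then form one more example, and accept if $|h(x)-y|<\Delta/2$.

If the samples are uniform, the last bit $\beta$ is independent of $x$ and $h$. We then accept with probability at most $1/2$.

Suppose instead that $b=\ip{a}{\omega}+e$. With $\bar\omega=(-\omega,1,0,\ldots,0)$, we have $\ip{\bar a}{\bar\omega}=e+\beta\lfloor q/2\rfloor$. With probability $1-o(1)$, all of the at most $2^{c_0n/2}+1$ samples have $|e|<q/8$. Conditioned on this event, they remain i.i.d. Let $Z$ consist of the residues of the integers in $(-q/8,q/8)$. Then $\ip{\bar a}{\bar\omega}\in Z$ exactly when $\beta=0$. By Lemma~\ref{lem:ip}, the examples are labeled exactly by a function $f\in\mathcal F_K$. With probability at least $3/4$ we have $\|h-f\|_1\le\Delta/20$, and then Markov's inequality shows that we accept with probability at least $9/10$.

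The advantage is at least $27/40-1/2-o(1)>1/10$, and the time is $2^{c_0n/2}\mathrm{poly}(n)$. This contradicts Assumption~\ref{as:lwe}.
\end{proof}

\section{Examples}
\label{sect:examples}

Our results are theoretical, and we report no experiments. We close with two more models that the upper bound covers, under either type of noise.

\emph{Operator norms.} Let $f(x)=\|Y(x)\|$, where $Y$ is an unknown affine map to $K_1\times K_2$ matrices and $f\le1$ on $\ball$. Then $f(x)$ is the top eigenvalue of $\left(\begin{smallmatrix}0&Y(x)\\Y(x)^\top&0\end{smallmatrix}\right)$. Corollary~\ref{cor:batch} learns $f$ in time $d\cdot2^{O(\log^2(K_1+K_2)/\sqrt\eps)}$.

\emph{Max pooling.} Let an input consist of $n$ patches $\tilde x_1,\ldots,\tilde x_n\in\ball$ with an arbitrary joint distribution. Let the target be $\max_if(\tilde x_i)$ for some $f\in\mathcal F_K$. This is a convolutional layer with $K$ filters, followed by a global maximum. As Goel and Klivans~\cite{GK19} do for multiple-instance learning, we use the averaged feature map $\frac1n\sum_i\phi(z(\tilde x_i,g))$. Its kernel still lies in $(0,2]$ and is $1$-Lipschitz in $g$, so Lemma~\ref{lem:cancel} is unchanged. The polynomial of Section~\ref{sect:poly} becomes an average of $nK$ squares, minus $2$. It satisfies Theorem~\ref{thm:poly} once $K$ is replaced by $nK$ in~\eqref{eq:Gamma}. The running time is therefore $d\cdot(nK)^{O(1/\sqrt\eps)}$.

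\end{document}
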